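\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tcolorbox}

\newcommand{\eps}{\varepsilon}
\newcommand{\fcal}{\mathcal{F}}
\DeclareMathOperator{\opt}{OPT}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Learning Mixtures by Discarding Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of learning a mixture of $k$ distributions in total variation distance, given a black box that learns a single component. Ashtiani, Ben-David and Mehrabian proved that a $C$-agnostic learner for a class $\fcal$ yields a $3C$-agnostic learner for its $k$-mixtures, at the cost of a factor $O(k\log k/\eps^2)$ in sample complexity, and that this reduction preserves properness.

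We give a short, self-contained proof of their theorem at full strength. Our algorithm may discard sample points, and it weights each learned component by the number of points used to learn it. This removes the net over the mixing weights, the separate treatment of negligible components, and the concavity estimate from the original argument.
\end{abstract}

\section{Introduction}

Mixtures are a standard way of building rich classes of distributions out of simple ones. A basic question about them is the following:
\begin{quote}
If the members of a class $\fcal$ can be learned from i.i.d.\ samples, how many samples suffice to learn a mixture of $k$ of them?
\end{quote}
Ashtiani, Ben-David and Mehrabian~\cite{ABM} answered it with a reduction in two stages. The first stage guesses which component generated each sample point, guesses the mixing weights, and builds a candidate mixture from every pair of guesses. The second stage selects one of the candidates. Nearly all the work lies in showing that some candidate is good.

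In this paper we make the first guess do the job of both. It is natural to use the proportions of the guessed parts as the weights. However, these proportions fluctuate: it takes on the order of $k/\eps^2$ points to bring them within $\eps$ of the true weights in $\ell_1$ distance. This is too many when the base learner needs only about $1/\eps$ points, a case that the theorem covers.

Our remedy is to draw twice as many points as we intend to use, and to let a guess \emph{discard} points. One of the guesses then trims every part to its ideal size. A surplus of points costs nothing. Since we have oversampled, a shortfall is at most logarithmic, whatever the weight of the component. This one estimate handles the weights and the rare components together.

\subsection{Our Results}

We prove the main theorem of~\cite{ABM}, stated below as Theorem~\ref{thm:main}, with the same hypotheses, sample complexity and approximation factor, including its proper and realizable versions. We keep the two-stage plan of that paper and simplify its execution as follows.

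\begin{enumerate}
\item \emph{There is no net over the simplex.} The sizes of the parts serve as the weights.
\item \emph{There is no threshold for negligible components.} A tail bound with a one-line proof applies to all weights.
\item \emph{There is no concavity estimate.} We ask the base learner for an accuracy $\eps_n$ on $n$ points, chosen so that $n\eps_n$ is an affine function of $n$. The errors are then simply added up.
\item \emph{There are no component densities to write down and check.} In the agnostic setting, we obtain the components of the target by conditioning in the standard maximal coupling.
\end{enumerate}

Beyond elementary probability, the only outside result we use is Hoeffding's inequality. It enters in the classical selection step, which we prove in the appendix.

\subsection{Related Work}

The PAC model for distributions goes back to Kearns et al.~\cite{Kearns}. The selection step is the minimum distance estimate of Yatracos~\cite{Yatracos}, in the form given by Devroye and Lugosi~\cite[Chapter~6]{DL}.

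The closest work is~\cite{ABM}, which builds on an algorithm of Diakonikolas, Kane and Stewart for Gaussian mixtures~\cite[Theorem~A.1]{DKS}. Besides the two-stage plan, we take two ideas from~\cite{ABM}: lighter components may be learned less accurately, and a target close to a mixture should itself be written as a mixture. Our Lemma~\ref{lem:coupling} produces the same components as their Lemma~7, and only the derivation differs. The coupling it uses is classical; see, e.g.,~\cite{Lindvall}.

Later reductions for mixtures start from other primitives: compression schemes~\cite{compression}, list-decodable learners~\cite{AAL21,AAL24}, and list globally stable learners~\cite{AAL25}. Running a learner on all subsets of a sample is also a known device, used to get rid of contamination~\cite{AAL24,BBKL}. These ideas give a short route to a weaker bound. One ignores the components of weight below $\eps/k$, learns each remaining one from $m$ points chosen out of about $km/\eps$, and takes the weights from a net. The logarithm of the number of candidates is then of order $km\log(k/\eps)$, whereas Theorem~\ref{thm:main} requires $km\log k$. We have not seen discarding used to set the mixing weights.

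\section{The Formal Framework}

We identify a distribution with its density with respect to a fixed reference measure, and write $f(B)$ for the probability of a measurable set $B$ under $f$. With $x_+=\max\{x,0\}$, any two distributions satisfy
\[
\|f-g\|_1 = 2\int (f-g)_+ = 2\sup_B |f(B)-g(B)|,
\]
and the supremum is attained at $B=\{f>g\}$. We write $[k]=\{1,\dots,k\}$ and $\opt(\fcal,g)=\inf_{f\in\fcal}\|f-g\|_1$. Logarithms are natural, and $\delta/3k$ means $\delta/(3k)$.

A \emph{learner} is a possibly randomized procedure that receives an accuracy $\eps>0$, a failure probability $\delta\in(0,1)$ and a sequence of points, and returns a distribution. It is \emph{proper} for $\fcal$ if its output always lies in $\fcal$.

\begin{definition}[Realizable Setting]
A learner is a \emph{realizable PAC-learner} for $\fcal$ with sample complexity $m_\fcal(\eps,\delta)$ if, given at least that many i.i.d.\ points from any $g\in\fcal$, its output $\hat g$ satisfies $\|\hat g-g\|_1\le\eps$ with probability at least $1-\delta$.
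\end{definition}

\begin{definition}[Agnostic Setting]
A learner is a \emph{$C$-agnostic PAC-learner} for $\fcal$ with sample complexity $m_\fcal(\eps,\delta)$ if, given at least that many i.i.d.\ points from any distribution $g$, its output $\hat g$ satisfies
\[
\|\hat g-g\|_1\le C\opt(\fcal,g)+\eps
\]
with probability at least $1-\delta$.
\end{definition}

Allowing more than $m_\fcal(\eps,\delta)$ points is harmless, since a learner can ignore the extra ones.

\section{Learning Mixture Models}

\begin{definition}
The class $\fcal^k$ of \emph{$k$-mixtures} of $\fcal$ consists of all distributions $\sum_{i\in[k]}w_if_i$ with $f_i\in\fcal$, $w_i\ge0$ and $\sum_i w_i=1$.
\end{definition}

Since $\fcal^1=\fcal$, we assume $k\ge2$. The next two statements are Theorem~5 and Corollary~6 of~\cite{ABM}, together with the remark on properness made there.

\begin{theorem}\label{thm:main}
Let $C>0$, $\alpha\ge1$ and $\lambda(\fcal,\delta)=\Omega(\log(1/\delta))$. If $\fcal$ has a $C$-agnostic PAC-learner with sample complexity $m_\fcal(\eps,\delta)=\lambda(\fcal,\delta)/\eps^\alpha$, then $\fcal^k$ has a $3C$-agnostic PAC-learner with sample complexity
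\[
O\left(\frac{\lambda(\fcal,\delta/3k)\,k\log k}{\eps^{\alpha+2}}\right)
=O\left(\frac{k\log k\cdot m_\fcal(\eps,\delta/3k)}{\eps^2}\right).
\]
If the first learner is proper, then so is the second.
\end{theorem}

\begin{corollary}\label{cor:realizable}
Theorem~\ref{thm:main} also holds with ``realizable'' in place of both ``$C$-agnostic'' and ``$3C$-agnostic''.
\end{corollary}

We make two remarks.
\begin{enumerate}
\item As in~\cite{ABM}, we reach error $3C\opt(\fcal^k,g)+13\eps$ and then rescale $\eps$. The implied constant depends only on $\alpha$ and on the constant in the lower bound for $\lambda$.
\item The theorem concerns sample complexity only. Like the original algorithm, ours examines exponentially many candidates.
\end{enumerate}

We turn to the proof. We first transfer the hidden labels of a mixture $f$ to an arbitrary target $g$.

\begin{lemma}\label{lem:coupling}
For any mixture $f=\sum_i w_if_i$ and any distribution $g$, there are distributions $G_1,\dots,G_k$ with
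\[
g=\sum_i w_iG_i
\qquad\text{and}\qquad
\sum_i w_i\|G_i-f_i\|_1\le\|f-g\|_1 .
\]
\end{lemma}

\begin{proof}
Draw a label $I$ with $\Pr\{I=i\}=w_i$, and then a point $y$ from $f_I$. Keep $y$ with probability $\min\{1,g(y)/f(y)\}$, and otherwise replace it by a draw from the density proportional to $(g-f)_+$. A replacement has probability $\int(f-g)_+=\int(g-f)_+=\frac12\|f-g\|_1$, so the final point has density $\min\{f,g\}+(g-f)_+=g$.

Let $G_i$ be the distribution of the final point given $I=i$ (take $G_i=f_i$ if $w_i=0$). Then $g=\sum_i w_iG_i$. Given $I=i$, the point starts with distribution $f_i$ and changes only if it is replaced, so
\[
w_i\|G_i-f_i\|_1\le 2\Pr\{I=i\text{ and the point is replaced}\}.
\]
Summing over $i$ gives the claim.
\end{proof}

The second stage of the algorithm is the following classical result~\cite{Yatracos,DL}, proved in the appendix.

\begin{theorem}\label{thm:select}
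Given distributions $h_1,\dots,h_M$ and $\lceil 8\log(6M^2/\delta)/\eps^2\rceil$ i.i.d.\ points from a distribution $g$, one can choose $\hat h\in\{h_1,\dots,h_M\}$ so that, with probability at least $1-\delta/3$,
\[
\|\hat h-g\|_1\le 3\min_{j}\|h_j-g\|_1+\eps .
\]
\end{theorem}

We now describe the first stage. Fix $\eps,\delta\in(0,1)$ and put
\begin{equation}\label{eq:m}
m=\left\lceil\max\left\{m_\fcal(\eps,\delta/3k),\ \frac{\log(3k/\delta)}{\eps}\right\}\right\rceil,
\qquad t=km .
\end{equation}
For a sequence $T$ of $n\ge1$ points, let $L(T)$ be the output of the $\fcal$-learner on $T$, with accuracy $\eps_n=\eps(1+m/n)$ and failure probability $\delta/3k$. The learner always has enough points for this request, because $\alpha\geq 1$ gives
\begin{equation}\label{eq:enough}
m_\fcal(\eps_n,\delta/3k)\le\frac{m}{1+m/n}\le n .
\end{equation}

An \emph{assignment} is a map $A:[2t]\to\{0,1,\dots,k\}$ that is not identically zero. The value $0$ means ``discard''. The algorithm, shown in Figure~\ref{fig:alg}, builds one candidate for each assignment.

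\begin{figure}[ht]
\begin{tcolorbox}
Input: $k,\eps,\delta$ and access to i.i.d.\ samples from $g$.
\begin{enumerate}
\item Draw $X_1,\dots,X_{2t}$ from $g$.
\item For each assignment $A$, let $S_i=(X_j:A(j)=i)$ and form the candidate
\[
h_A=\frac{|S_1|\,L(S_1)+\dots+|S_k|\,L(S_k)}{|S_1|+\dots+|S_k|},
\]
omitting the empty parts.
\item Select a candidate by Theorem~\ref{thm:select}, using fresh samples.
\end{enumerate}
\end{tcolorbox}
\caption{The learner for $\fcal^k$}
\label{fig:alg}
\end{figure}

\begin{lemma}\label{lem:good}
Fix any $f\in\fcal^k$. With probability at least $1-2\delta/3$, some assignment $A$ satisfies $\|h_A-g\|_1\le C\|f-g\|_1+4\eps$.
\end{lemma}

Let us first deduce Theorem~\ref{thm:main}. By Lemma~\ref{lem:good} and Theorem~\ref{thm:select}, the output is within $3C\|f-g\|_1+13\eps$ of $g$ with probability at least $1-\delta$. The algorithm does not depend on $f$, so we may let $\|f-g\|_1$ decrease to $\opt(\fcal^k,g)$ in this statement. There are at most $(k+1)^{2t}$ candidates, so the number of samples is at most
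\[
2t+\left\lceil\frac{32t\log(k+1)+8\log(6/\delta)}{\eps^2}\right\rceil
=O\left(\frac{km\log k}{\eps^2}\right).
\]
The assumptions on $\alpha$ and $\lambda$ give $m=O(m_\fcal(\eps,\delta/3k))$, and replacing $\eps$ by $\eps/13$ yields the stated bound. If the $\fcal$-learner is proper, then every candidate lies in $\fcal^k$. This proves the theorem.

\begin{proof}[Proof of Lemma~\ref{lem:good}]
Write $f=\sum_i w_if_i$ with $f_i\in\fcal$, and take $G_1,\dots,G_k$ from Lemma~\ref{lem:coupling}. We may generate each $X_j$ by drawing a label $i$ with probability $w_i$, and then a point from $G_i$. Let $N_i$ be the number of points with label $i$. Since $1-1/e\ge1/2$, we have $\mathbf{E}\,e^{-N_i}\le(1-w_i/2)^{2t}\le e^{-tw_i}$, and Markov's inequality gives
\[
\Pr\{N_i<tw_i-\eps m\}\le e^{-\eps m}\le\delta/3k .
\]
So, with probability at least $1-\delta/3$, we have $N_i\ge tw_i-\eps m$ for every $i$. Condition on any sequence of labels with this property.

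Let $A$ assign to part $i$ the first $n_i=\min\{N_i,\lfloor tw_i\rfloor\}$ points with label $i$, and discard all other points. Since $\eps m\ge1$ and $t=km$, the numbers $p_i=n_i/t$ and $p=\sum_i p_i$ satisfy
\[
w_i-\eps/k\le p_i\le w_i
\qquad\text{and}\qquad
0<1-\eps\le p\le1 .
\]
Each nonempty part $S_i$ is an i.i.d.\ sample from $G_i$. By~\eqref{eq:enough} and a union bound, with probability at least $1-\delta/3$ all these parts satisfy
\[
\|L(S_i)-G_i\|_1\le C\|G_i-f_i\|_1+\eps(1+m/n_i).
\]
Multiply by $p_i$ and sum. Using $p_i\le w_i$, $p_im/n_i=1/k$ and Lemma~\ref{lem:coupling}, we get
\[
\Big\|p\,h_A-\sum_i p_iG_i\Big\|_1\le C\|f-g\|_1+2\eps .
\]
Finally, $h_A-p\,h_A$ and $g-\sum_i p_iG_i$ are nonnegative functions, each with integral $1-p\le\eps$. Hence $\|h_A-g\|_1\le C\|f-g\|_1+4\eps$.
\end{proof}

For Corollary~\ref{cor:realizable}, take $f=g$. Then $G_i=f_i$ for all $i$, so the proof invokes the learner's guarantee only for members of $\fcal$, and the terms containing $C$ are absent.

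\section{Conclusions}

Once points may be discarded, a single assignment describes both the components and the weights of a good candidate. The mixture theorem of~\cite{ABM} then follows from a coupling, Markov's inequality and the minimum distance estimate. Since the statement is unchanged, it can be applied to Gaussian and log-concave mixtures just as in that paper.

The analysis of the algorithm uses the form of $m_\fcal$ only through~\eqref{eq:enough}, which holds whenever $\eps\,m_\fcal(\eps,\delta)$ is nonincreasing in $\eps$. Under this weaker assumption alone, the algorithm reaches error $3C\opt(\fcal^k,g)+13\eps$ from $O(km\log k/\eps^2)$ samples, with $m$ as in~\eqref{eq:m} and an absolute implied constant. We do not address whether the factor $\log k/\eps^2$ is necessary, a question raised in~\cite{ABM}.

\appendix

\section{Proof of Theorem~\ref{thm:select}}

The argument is the standard one~\cite[Chapter~6]{DL}. For probability measures $P$ and $Q$, let
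\[
D(P,Q)=2\max_B|P(B)-Q(B)|,
\]
where $B$ ranges over the at most $M^2$ sets $\{h_i>h_j\}$. Then $D$ satisfies the triangle inequality, is at most the $L_1$ distance, and equals it on any two candidates.

Let $\mu$ be the empirical distribution of the $r=\lceil 8\log(6M^2/\delta)/\eps^2\rceil$ points. Hoeffding's inequality~\cite{Hoeffding} states that $\Pr\{|\mu(B)-g(B)|>u\}\le2e^{-2ru^2}$ for each fixed $B$ and $u>0$. Taking $u=\eps/4$ and a union bound, we have $D(\mu,g)\le\eps/2$ with probability at least $1-\delta/3$.

Choose a candidate $\hat h$ that minimizes $D(\hat h,\mu)$. On the above event, every candidate $h$ satisfies
\[
\|\hat h-h\|_1=D(\hat h,h)\le D(\hat h,\mu)+D(h,\mu)\le2D(h,\mu)\le2\|h-g\|_1+\eps ,
\]
and therefore $\|\hat h-g\|_1\le3\|h-g\|_1+\eps$. \qed

\end{document}
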